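# A Short Inductive Proof of the Tetrad Representation Theorem for Acyclic Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an acyclic linear causal model with uncorrelated errors, the graph determines which tetrad differences vanish for all values of the coefficients and error variances. We prove the trek criterion for this, stated by Spirtes, Glymour, Scheines and Sorensen (1990), by one induction with two cases. The proof uses only the structural equations and the bilinearity of covariance. It needs neither the trek rule, nor the Cauchy–Binet formula, nor the Lindström–Gessel–Viennot lemma. For the same models, a similar induction gives the choke point form of the criterion and the trek separation theorem, without Menger's theorem.

## 1. Introduction

The tetrad representation theorem is a rule for reading constraints on a covariance matrix from a causal graph. It is the theorem by which the TETRAD II program computes the tetrad constraints of a model, and it appears in Section A.1.5.1 of Spirtes, Glymour, Scheines and Sorensen (1990), hereafter "the report". For acyclic linear models with uncorrelated errors, this paper carries out two tasks:

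1. Prove both directions of that theorem directly from the structural equations.
2. Show that the method also gives its later extension to submatrices of any size.

The body of the paper explains the method and compares it with earlier proofs. The Technical Appendix contains the definitions and complete proofs.

### 1.1 The Problem

Write $\gamma_{xy}$ for the covariance of the variables $x$ and $y$. A tetrad difference is a determinant

$$D(i,k;j,l)=\gamma_{ij}\gamma_{kl}-\gamma_{il}\gamma_{kj}.$$

Each covariance is a polynomial in the free parameters, with a term for each *trek*, a pair of directed paths from a common source to the two variables. There may be exponentially many terms. When do all the terms of $D$ cancel?

Earlier proofs begin from such expansions over paths. The argument in Spirtes, Glymour and Scheines (1993) is a long analysis of treks and choke points, which was simplified by Shafer, Kogan and Spirtes (1993). Sullivant (2008) finds the irreducible factors of each covariance and compares the factorizations of the two products.

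The simplest proof we know of is that of Sullivant, Talaska and Draisma (2010, Proposition 3.4). They factor the covariance matrix through a matrix of path sums and apply the Cauchy–Binet formula twice. They then quote the Lindström–Gessel–Viennot lemma, which does the cancellation. Its usual proof pairs off intersecting path systems by exchanging their tails. To reach choke points, they also construct a doubled graph and apply Menger's theorem.

### 1.2 Induction on the Last Variable

We do not expand the covariances. We take whichever of the four variables comes last in the causal order and substitute its equation once. If that variable is $i$, and it occurs only once among the four, then

$$D(i,k;j,l)=\sum_{p\to i}\lambda_{pi}\,D(p,k;j,l).$$

The edge coefficients $\lambda_{pi}$ occur nowhere else on the right, so *these terms cannot cancel*. In the graph, the same step removes the last edge of a path. If the last variable occurs in both pairs, its error variance occurs in just one entry of the determinant, and the question can be decided at once.

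For example, let $T$ be a parent of $v,w,x,y$, in that order, and let there be one further edge $v\to w$. Substituting for $y$, then $x$, then $w$ gives

$$D(v,y;w,x)=\lambda_{Ty}\lambda_{Tx}\bigl[\lambda_{Tw}D(v,T;T,T)+\lambda_{vw}D(v,T;v,T)\bigr].$$

The first determinant has a repeated column. The second is the product of the error variances of $T$ and $v$. So the tetrad difference is not identically zero, but becomes so if the edge $v\to w$ is removed.

Several ingredients have precedents. The recursion for a single covariance is standard, and Sullivant (2008) uses it to derive the trek rule. Spirtes (2013) substitutes structural equations to show that trek separation bounds the rank, taking the converse from Sullivant, Talaska and Draisma. Always moving the extreme endpoint of a system of paths is the device behind the disjoint path algorithms of Perl and Shiloach (1978) and Fortune, Hopcroft and Wyllie (1980). Treating a vertex as a generic combination of its neighbors is familiar from the representation of gammoids (Mason 1972; Ardila 2007). What we add is to run the algebraic and graphical recursions together, using the error variance when rows and columns reach the same vertex.

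## 2. Results

Both theorems below are known; the contribution is their proofs. Both concern acyclic linear models in which the errors are uncorrelated, and the edge coefficients and the positive error variances are free parameters. Normality is not assumed, and any of the variables may be latent.

1. **Vanishing tetrads (Theorem 1).** $D(i,k;j,l)$ vanishes for all parameter values iff there are no two treks joining $\{i,k\}$ to $\{j,l\}$ that are disjoint on the side of $\{i,k\}$ and also disjoint on the side of $\{j,l\}$. This is the report's theorem.

2. **Rank constraints (Theorem 2).** The generic rank of any submatrix of the covariance matrix equals both the largest number of treks that are disjoint in this sense and the smallest size of a cut blocking all treks. This is the trek separation theorem of Sullivant, Talaska and Draisma for directed acyclic graphs.

The two proofs are independent, and a reader who wants only the report's theorem can stop after Section A.1. Table 1 shows what replaces each tool of the earlier proof.

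| Step | Sullivant, Talaska and Draisma | This paper |
|---|---|---|
| Express the covariances | Matrix factorization and path sums | One structural equation |
| Expand the determinant | Cauchy–Binet, twice | Linearity in one row |
| Discard intersecting paths | Lindström–Gessel–Viennot lemma | A repeated row or column gives zero |
| Find a cut (Theorem 2 only) | Doubled graph and Menger's theorem | The induction supplies it |

Table 1: Tools Used in the Two Approaches

## 3. Limits of the Method

The induction needs a causal order, so it does not address the report's conjecture that the criterion also holds for cyclic models. Nor does it give a closed formula for a nonzero minor. Draisma, Sullivant and Talaska (2013) treat both matters by path expansions. The report's theorems on conditional independence and the construction of path models are separate results, which we neither use nor reprove.

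## TECHNICAL APPENDIX

## A.1 Tetrad Constraints

### A.1.1 Models and Covariances

**Definition.** Let $G$ be a directed acyclic graph on the vertices $1,\dots,n$, numbered so that $p<v$ for every edge $p\to v$. The **linear model** of $G$ is

$$X_v=\sum_{p\to v}\lambda_{pv}X_p+e_v\qquad(v=1,\dots,n),$$

where the errors $e_v$ are uncorrelated and have variances $\omega_v>0$. The numbers $\omega_v$ and $\lambda_{pv}$ are free, and we call them the **parameters of $v$**.

**Definition.** The model **strongly implies** a constraint iff the constraint holds for all values of the parameters.

Each $\gamma_{xy}=\operatorname{Cov}(X_x,X_y)$ is a polynomial in the parameters, which range over a nonempty open set. So a tetrad difference is strongly implied to vanish iff it is the zero polynomial. From here on, "$=0$" and "$\neq0$" refer to polynomials or rational functions.

By repeated substitution, $X_x$ is a linear combination of the errors of the ancestors of $x$, where $x$ counts as its own ancestor. This gives three facts.

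**(F1)** If $x,y<v$, then $\gamma_{xy}$ contains no parameter of $v$.

**(F2)** If $x<v$, then $e_v$ is uncorrelated with $X_x$. Hence

$$\gamma_{vx}=\sum_{p\to v}\lambda_{pv}\gamma_{px},\qquad \gamma_{vv}=\omega_v+\sum_{p\to v}\sum_{q\to v}\lambda_{pv}\lambda_{qv}\gamma_{pq}.$$

In particular, among the covariances of vertices $\le v$, only $\gamma_{vv}$ contains $\omega_v$.

**(F3)** $\gamma_{xy}\neq0$ iff $x$ and $y$ have a common ancestor. If they have none, $X_x$ and $X_y$ share no error. If they have one, $\gamma_{xy}$ is positive when all parameters equal 1.

### A.1.2 Treks

**Definition.** A **trek** from $x$ to $y$ is a pair of directed paths with a common source: a **left side** ending at $x$ and a **right side** ending at $y$. Either side, or both, may be a single vertex.

Thus there is a trek from $x$ to $y$ iff $x$ and $y$ have a common ancestor.

**Definition.** A **linking** of $(i,k;j,l)$ is a pair of treks, either from $i$ to $j$ and from $k$ to $l$, or from $i$ to $l$ and from $k$ to $j$, whose left sides share no vertex and whose right sides share no vertex.

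The report's conventions differ in two ways, neither of which affects the existence of a linking.

First, the report requires the two sides of a trek to meet only at the source. Any trek can be brought to that form by starting both sides at their largest common vertex, and this only removes vertices from each side.

Second, the report draws the errors as vertices. An error vertex has no parent and one child, so it lies on no trek of that form unless it is an endpoint. Should $e_v$ itself be one of four distinct variables in a tetrad, write $e_v=\lambda_{uv}X_u+e'_v$ with a new parentless vertex $u\to v$, and use $u$ in its place. This preserves the treks and multiplies one row or column of the determinant by the nonzero factor $\lambda_{uv}\omega_u/\operatorname{Var}(e_v)$.

### A.1.3 The Tetrad Representation Theorem

**Theorem 1.** *The linear model of a directed acyclic graph strongly implies $\gamma_{ij}\gamma_{kl}-\gamma_{il}\gamma_{jk}=0$ iff both of the following hold:*

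1. *for every trek from $i$ to $j$ and every trek from $k$ to $l$, the sides ending at $i$ and $k$ intersect, or the sides ending at $j$ and $l$ intersect;*
2. *the same is true for every trek from $i$ to $l$ and every trek from $k$ to $j$.*

*Equivalently, $D(i,k;j,l)\neq0$ iff $(i,k;j,l)$ has a linking.*

**Proof.** We prove the last statement for all quadruples of vertices, distinct or not, by induction on $i+j+k+l$.

If $i=k$ or $j=l$, then $D=0$ and there is no linking. Otherwise we may assume that $i>k$, $j>l$ and $i\ge j$. Indeed, exchanging the members of a pair, or exchanging the two pairs, preserves the existence of a linking and changes at most the sign of $D$.

*Case 1: $i>j$.* By (F2),

$$D(i,k;j,l)=\sum_{p\to i}\lambda_{pi}\,D(p,k;j,l).$$

By (F1), the determinants on the right contain no parameter of $i$. So $D(i,k;j,l)\neq0$ iff $D(p,k;j,l)\neq0$ for some parent $p$ of $i$.

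Linkings obey the same rule. In a linking of $(i,k;j,l)$, the side ending at $i$ starts at an ancestor of $j$ or $l$, so it has a last edge $p\to i$. Deleting that edge gives a linking of $(p,k;j,l)$. Conversely, for a parent $p$ of $i$, a linking of $(p,k;j,l)$ uses only vertices smaller than $i$, so appending $p\to i$ gives a linking of $(i,k;j,l)$. The induction hypothesis finishes this case.

*Case 2: $i=j$.* Now $D=\gamma_{ii}\gamma_{kl}-\gamma_{il}\gamma_{ki}$, with $k,l<i$.

Suppose $k$ and $l$ have a common ancestor. By (F2) and (F3), the coefficient of $\omega_i$ in $D$ is $\gamma_{kl}\neq0$, so $D\neq0$. There is also a linking: take any trek from $k$ to $l$, together with the one-vertex trek at $i$.

Suppose they have none. Then $D=-\gamma_{il}\gamma_{ki}$. By (F3), this is nonzero iff there are a trek from $i$ to $l$ and a trek from $k$ to $i$. Every linking consists of two such treks, since no trek joins $k$ to $l$. Conversely, any two such treks form a linking. If their left sides met, the source of the first would be a common ancestor of $k$ and $l$. If their right sides met, the source of the second would be. ∎

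## A.2 Rank Constraints

### A.2.1 Ranks, Trek Families and Cuts

**Definition.** Let $A$ and $B$ be sets of vertices, not necessarily disjoint.

- $r(A,B)$ is the rank of the matrix $(\gamma_{ab})_{a\in A,\,b\in B}$ over the field of rational functions in the parameters. By considering minors, it is also the largest rank attained at any values of the parameters.
- $m(A,B)$ is the largest number of treks from $A$ to $B$ with pairwise disjoint left sides and pairwise disjoint right sides.
- A **cut** is a pair $(L,R)$ of vertex sets such that every trek from $A$ to $B$ has a vertex of $L$ on its left side or a vertex of $R$ on its right side. $c(A,B)$ is the least value of $|L|+|R|$ over all cuts.

By the shortening described in A.1.2, $m$ and $c$ are unchanged if we count only treks whose sides meet just at the source. We write $A+p$ for $A\cup\{p\}$.

### A.2.2 The Trek Separation Theorem

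**Theorem 2** (Sullivant, Talaska and Draisma 2010). *In the linear model of a directed acyclic graph, $r(A,B)=m(A,B)=c(A,B)$ for all $A$ and $B$.*

**Proof.** In a family counted by $m$, each member of $L$ and each member of $R$ blocks at most one trek. So $m\le c$, and it suffices to prove $c\le r\le m$.

We use induction on $\sum_{a\in A}2^a+\sum_{b\in B}2^b$. This sum falls when a vertex is replaced by any set of smaller vertices. If $A$ or $B$ is empty, all three numbers are 0. Otherwise let $v$ be the largest vertex of $A\cup B$, and assume by symmetry that $v\in A$. Let $P$ be the set of parents of $v$, and put

$$A'=A\setminus\{v\},\qquad B'=B\setminus\{v\},\qquad s=r(A',B').$$

We first note that

$$r(A,B')=s+1\iff r(A'+p,B')=s+1\ \text{ for some }p\in P.\tag{$*$}$$

On the columns $B'$, row $v$ equals $\sum_p\lambda_{pv}\,(\text{row }p)$ by (F2). If it lies outside the span of the rows $A'$, so does the row of some parent. Conversely, set $\lambda_{pv}=1$ and set the other coefficients of edges into $v$ to 0. By (F1), this turns row $v$ into row $p$ and leaves the rows $A'$ unchanged. A substitution cannot raise the rank, so $(*)$ follows.

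*Case 1: $v\notin B$, so that $B'=B$.*

Suppose $r(A,B)=s$. Then $r(A'\cup P,B)=s$ by $(*)$. The left side of a trek from $v$ to $B$ ends with an edge from $P$, so a cut for $(A'\cup P,B)$ is a cut for $(A,B)$. By induction,

$$c(A,B)\le c(A'\cup P,B)=s=m(A',B)\le m(A,B).$$

Suppose instead $r(A,B)=s+1$, and take $p$ from $(*)$. By induction,

$$c(A,B)\le c(A',B)+1=s+1=m(A'+p,B)\le m(A,B).$$

For the first inequality, add $v$ to $L$. For the last, append $p\to v$ to the left side that ends at $p$. Disjointness is preserved because all vertices already used are smaller than $v$.

*Case 2: $v\in B$.*

Suppose $r(A,B')=s$. On the columns $B'$, row $v$ is then a combination of the rows $A'$. These entries do not contain $\omega_v$, so the coefficients can be chosen free of $\omega_v$. Subtract this combination from row $v$ of the whole matrix. The resulting row is zero except in column $v$, where by (F2) it is $\omega_v$ plus terms free of $\omega_v$. Hence $r(A,B)=s+1$, and by induction

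$$c(A,B)\le c(A,B')+1=s+1=m(A',B')+1\le m(A,B).$$

For the first inequality, add $v$ to $R$. For the last, add the one-vertex trek at $v$. The case $r(A',B)=s$ is symmetric.

There remains $r(A,B')=r(A',B)=s+1$. By $(*)$ and its transpose, there are $p,q\in P$, possibly equal, with $r(A'+p,B')=r(A',B'+q)=s+1$. A row outside the span of the other rows stays outside it when a column is added. Therefore $r(A,B)=r(A'+p,B'+q)=s+2$, and by induction

$$c(A,B)\le c(A',B')+2=s+2=m(A'+p,B'+q)\le m(A,B).$$

For the first inequality, add $v$ to both $L$ and $R$. For the last, append $p\to v$ to the left side ending at $p$, and $q\to v$ to the right side ending at $q$. ∎

**Corollary** (choke point form; Spirtes, Glymour and Scheines 1993). *The linear model of a directed acyclic graph strongly implies $D(i,k;j,l)=0$ iff some vertex lies on the left side of every trek from $\{i,k\}$ to $\{j,l\}$, or some vertex lies on the right side of every such trek.*

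**Proof.** With $A=\{i,k\}$ and $B=\{j,l\}$, the first condition says $r(A,B)\le1$ and the second says $c(A,B)\le1$. ∎
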